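# What the normal likelihood ratio test detects when there are many groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilks' statistic for the equality of $q$ normal distributions depends only on the sample means and covariance matrices. We show that, with permutation critical values and many groups of a common size $m$, it tests the equality of arbitrary distributions, and we determine its sensitivity. For fixed $m$ and fixed dimension, under local conditions on the densities, the test is consistent if and only if their mean squared distance in the Sobolev space of order $-(m-1)/2$ is of larger order than $q^{-1/2}$. In a high-dimensional model with independent components, the moments of order $2k-1$ and $2k$ become visible when $q$ reaches the order $m^{4k-6}$. We find the limiting power at each of these thresholds.

Keywords: likelihood ratio test, permutation test, many groups, high-dimensional inference

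AMS subject classification: 62H15, 62G10, 60B20

## 1 Introduction

The standard tool for comparing several multivariate normal populations is the likelihood ratio test. Consider independent observations $X_{ji}\sim P_j$ in $\mathbb R^p$, where $1\le j\le q$, $1\le i\le m$ and $m\ge p+2$, and put $n=qm$. The statistic is
$$\Lambda_n=\frac{\prod_{j=1}^q\det(A_j/m)^{m/2}}{\det(B/n)^{n/2}},$$
where $A_j$ and $B$ are the centered scatter matrices of the $j$th group and of the pooled sample. Its high-dimensional null distribution for normal data was found by Jiang and Yang (2013) for fixed $q$, and by Dette and Dörnemann (2020) for $q\to\infty$.

Normal theory critical values for such statistics are sensitive to the parent distribution [see Box (1953)]. Permutation removes this defect. Let $\Lambda_n^\pi$ be the statistic after a uniform random permutation $\pi$ of all observations, fix $\alpha\in(0,1)$, and reject whenever
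$$\hat\alpha_n=\mathbb P(\Lambda_n^\pi\le\Lambda_n\mid\text{data})\le\alpha. \tag{1.1}$$
This is a level $\alpha$ test of $P_1=\dots=P_q$, and we write $\beta_n$ for its power. We ask which alternatives it detects when the groups are many and not normal.

One expects the answer to be differences in means or covariances. Indeed, if these agree, fourth moments are finite and $p,q$ are fixed, then $\log\Lambda_n$ stays bounded in probability as $m\to\infty$. With many groups this expectation is wrong. For example, let the coordinates be independent with mean 0 and variance 1, normal in half of the groups and uniform in the others. If $m=2p\to\infty$ and $q\to\infty$, Theorem 3.1 gives
$$\beta_n=\Phi\big(\Phi^{-1}(\alpha)+\tau\sqrt q/m\big)+o(1),\qquad \tau\approx0.145.$$

In Section 2 we show that, for fixed group size, the test detects differences of any kind, and we identify the metric that governs its power. In Section 3 the dimension and group size grow, and we obtain an infinite sequence of phase transitions in $q$.

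The closest work on non-normal data is Dörnemann (2023), who derives null limits of related likelihood ratio statistics under moment conditions. Nonparametric tests designed for many groups are due to Zhan and Hart (2014), Kim (2021) and Jiménez-Gamero et al. (2022). They are built from density estimates, kernel embeddings or characteristic functions. To our knowledge, neither the general consistency of $\Lambda_n$ nor the detection boundaries below have been established before.

## 2 Groups of fixed size

Define
$$h(x_1,\dots,x_m)=\log\det\sum_{i=1}^m(x_i-\bar x)(x_i-\bar x)^\top,\qquad L(P)=\int h\,dP^{\otimes m}.$$
Since $B$ is permutation invariant, $\Lambda_n$ can be replaced in (1.1) by $T_n=\sum_jh(X_{j1},\dots,X_{jm})$. The signal per group turns out to be
$$D_n=L(\bar P)-\frac1q\sum_{j=1}^qL(P_j),\qquad \bar P=\frac1q\sum_{j=1}^qP_j .$$
In this section $p$ and $m\ge p+2$ are fixed, while the $P_j$ may change with $q$.

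### 2.1 Testing equality of arbitrary distributions

Let $\mathcal P_C$ be the class of laws with
$$\int\log^2(1+|x|)\,dP\le C,\qquad \sup_H\int\log^2\min\{1,\operatorname{dist}(x,H)\}\,dP\le C,$$
where $H$ ranges over affine hyperplanes. These laws need have neither a mean nor a density. Let $\eta_n(\varepsilon)$ be the proportion of the $q^2$ pairs $(P_j,P_{j'})$ at Prokhorov distance at least $\varepsilon$.

**Theorem 2.1.** *If $P_1,\dots,P_q\in\mathcal P_C$, then $D_n\ge0$, with equality only if $P_1=\dots=P_q$. Moreover, for every $\varepsilon>0$,*
$$1-\beta_n\le\frac{C'}{\alpha qD_n^2},\qquad D_n\ge c_\varepsilon\,\eta_n(\varepsilon),$$
*where $C'$ depends only on $C,p,m$, and $c_\varepsilon>0$ only on $C,p,m,\varepsilon$.*

**Remark 2.1.**

(a) If $r\le q/2$ groups follow $P'$ and the others follow $P\ne P'$, the test is consistent as soon as $r/\sqrt q\to\infty$. No test improves this order in general. To see this, let $dP'/dP$ be bounded and let each group follow $P'$ independently with probability $\eta$. The $\chi^2$-divergence from the homogeneous model is $(1+c\eta^2)^q-1$, which tends to 0 if $\sqrt q\,\eta\to0$.

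(b) The functional $L$ is an $m$-point analogue of the logarithmic energy used by Aslan and Zech (2005) and Henze and Jiménez-Gamero (2026). The logarithm matters, since the expected determinant depends only on the covariance matrix [see Pronzato et al. (2017)].

### 2.2 The exact detection boundary

Write $\|g\|_{-s}^2=\int|\hat g(\xi)|^2(1+|\xi|^2)^{-s}d\xi$ for the squared Sobolev norm of order $-s$.

**Theorem 2.2.** *Fix a closed ball $\Omega$ and a constant $C$. Assume that the $P_j$ have densities $f_j$ which coincide outside $\Omega$, that $f_j(x)\le Ce^{-|x|/C}$ everywhere, and that $f_j(x)\ge1/C$ if $\operatorname{dist}(x,\Omega)\le1/C$. Let $\bar f$ be their average and*
$$\mathcal H_n=\frac1q\sum_{j=1}^q\|f_j-\bar f\|^2_{-(m-1)/2}.$$
*Then $c'\mathcal H_n\le D_n\le C'\mathcal H_n$, with positive constants depending only on $\Omega,C,p,m$. As $q\to\infty$,*
$$\beta_n\to1\quad\text{if and only if}\quad\sqrt q\,\mathcal H_n\to\infty .$$

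**Remark 2.2.** The Sobolev index is half the number of degrees of freedom in a group, whatever the dimension. As an example, let $g\neq0$ be smooth, even and supported in $\Omega$, and let $f_j=f\pm\delta_ng(x)\sin(\omega_nx_1)$ satisfy the assumptions, with each sign in half of the groups and $\omega_n\to\infty$. The test is consistent exactly when $q\,\delta_n^4/\omega_n^{2(m-1)}\to\infty$. Thus larger groups make it less sensitive to fine structure.

## 3 Large groups in high dimensions

Let $F_1,\dots,F_K$ be fixed sub-Gaussian laws on $\mathbb R$, not all equal, with mean 0, variance 1 and bounded densities. Each group has a type $\nu\in\{1,\dots,K\}$, and the proportion of groups of type $\nu$ converges to $w_\nu>0$. In a group of type $\nu$,
$$X_{ji}=\mu+\Sigma^{1/2}Y_{ji},\qquad Y_{ji}\sim F_\nu^{\otimes p},$$
with $\Sigma$ positive definite. All groups therefore have the same mean and covariance matrix.

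Let $V_r$ be the variance of the moment $\int x^r\,dF_\nu$ when $\nu$ is drawn with probabilities $w_\nu$. Sub-Gaussian laws are determined by their moments, so there is a smallest $k$ with $V_{2k-1}+V_{2k}>0$. Clearly $k\ge2$.

**Theorem 3.1.** *If $p,q\to\infty$, $p/m\to y\in[0,1)$ and $q/m^{4k-6}\to\lambda\in[0,\infty]$, then*
$$\beta_n\to\Phi\big(\Phi^{-1}(\alpha)+\tau\sqrt\lambda\big),$$
*where*
$$\tau=\frac{c(y)}2\left\{\Big(\frac1{2k}\binom{2k}{k}-y\Big)V_{2k}+2\binom{2k-2}{k-1}V_{2k-1}\right\}>0,$$
*with $c(y)=y/\sqrt{-2\log(1-y)-2y}$ for $y>0$ and $c(0)=1$.*

**Remark 3.1.**

(a) Skewness and kurtosis become visible at $q\asymp m^2$, where $\tau=\frac{c(y)}2\{(\frac32-y)V_4+4V_3\}$. The next two moments appear at $q\asymp m^6$, the following two at $q\asymp m^{10}$, and so on. If $q$ grows faster than every power of $m$, every alternative in the model is detected.

(b) Dette and Dörnemann (2020) assume $q=o(\sqrt{pn})$, which here means $q=o(pm)$. In that range $\lambda=0$, so within our model (1.1) is also asymptotically valid for the weaker hypothesis of equal means and covariances. For $y>0$, their range ends exactly where this validity is lost.

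(c) Equal group sizes are used to cancel the linear term in (A.4) below. We make no claim for unbalanced designs.

## 4 Proofs

Constants $c,C$ may change from line to line. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\tilde x=(1,x^\top)^\top$. Then
$$h=\log\det\sum_i\tilde x_i\tilde x_i^\top-\log m.$$
Adding an additive function $\sum_i\varphi(x_i)$ to $h$ does not change $\hat\alpha_n$.

### 4.1 A central limit theorem for permutations

The following result imposes no relation between $m$ and $q$. Its last step adapts a contiguity argument of Chung and Romano (2013).

**Theorem A.1.** *Let $q\to\infty$ and let $K$ be fixed. Suppose that $n_\nu$ of the $n$ independent observations have law $Q_{n,\nu}$, where $\liminf n_\nu/n>0$ for $\nu\le K$. Put $\bar P=\sum_\nu(n_\nu/n)Q_{n,\nu}$. Let $f_n$ be symmetric functions of $m$ observations such that, under $\bar P^{\otimes m}$,*

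1. *$\mathbb Ef_n=0$, $\mathbb Ef_n^2\to1$, and $(f_n^2)$ is uniformly integrable;*
2. *the $L^2$-projection of $f_n$ onto the additive functions tends to 0.*

*Then $S_n=q^{-1/2}\sum_jf_n(X_{j1},\dots,X_{jm})$ satisfies*
$$\sup_x|\mathbb P(S_n^\pi\le x\mid\mathrm{data})-\Phi(x)|\to0\quad\text{in probability}.$$

*Proof.* First let the observations be i.i.d. with law $\bar P$. Fix $t$ and write $e^{\mathrm itf_n/\sqrt q}=\psi_0+\psi_1+\psi_2$, collecting the Hoeffding components of order 0, 1 and at least 2. Their squared $L^2$-norms sum to 1. Uniform integrability gives
$$\sqrt q\,(e^{\mathrm itf_n/\sqrt q}-1)=\mathrm itf_n+o_{L^2}(1),\qquad \psi_0^q\to e^{-t^2/2}.$$
Hence $q\|\psi_1\|_2^2\to0$ and $q\|\psi_2\|_2^2\to t^2$.

Expand $e^{\mathrm itS_n}$ into $3^q$ orthogonal products. Those containing a factor $\psi_1$, or more than $R$ factors $\psi_2$, have total squared norm at most $t^2/R+o(1)$. The sum of the other nonconstant products has a Hoeffding decomposition $\Psi=\sum_{I\in\mathcal I}\Psi_I$. Here $\mathcal I$ consists of the nonempty index sets that meet at most $R$ groups, each in at least two points.

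If $\pi I\in\mathcal I$, then two of the first $\min(\#I,R+1)$ elements of $I$ are sent to the same group. This has probability at most $R^2/q$. Averaging over $\pi$ is an orthogonal projection, so Cauchy–Schwarz gives
$$\|\mathbb E_\pi\Psi^\pi\|_2^2=\mathbb E_\pi\langle\Psi,\Psi^\pi\rangle\le\Big(\sum_{I\in\mathcal I}\|\Psi_I\|_2^2\,\mathbb P(\pi I\in\mathcal I)\Big)^{1/2}\le\frac R{\sqrt q}.$$
Letting $q\to\infty$ and then $R\to\infty$ shows that $\mathbb E_\pi e^{\mathrm itS_n^\pi}\to e^{-t^2/2}$ in $L^2$. This proves the i.i.d. case.

In general, split the permuted groups into the first $\lfloor q/2\rfloor$ and the rest. In a half with $n'$ observations the type counts are hypergeometric. With $\mathbf n=(n_\nu)$, the ratio of their probability at $\mathbf k$ to the multinomial probability is
$$\frac{\mathbb P(\mathrm{Mult}(n-n',\mathbf n/n)=\mathbf n-\mathbf k)}{\mathbb P(\mathrm{Mult}(n,\mathbf n/n)=\mathbf n)}\le C,$$
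by Stirling's formula. Each half thus has a bounded density with respect to $\bar P^{\otimes n'}$, and the i.i.d. conclusion carries over to it. Given the data and their allocation to the halves, the two halves are permuted independently and uniformly. Convolving the two limits and averaging over the allocation proves the theorem. ∎

### 4.2 Proof of Theorem 2.1

We have
$$\prod_{i=2}^{p+1}\operatorname{dist}^2\big(x_i,\operatorname{aff}(x_1,\dots,x_{i-1})\big)\le\det\sum_i\tilde x_i\tilde x_i^\top\le\Big(\sum_i|\tilde x_i|^2\Big)^{p+1}. \tag{A.1}$$
Hence $\mathbb Eh^2\le C$ for independent arguments with laws in $\mathcal P_C$.

**Positivity.** We freeze all but two arguments and expand in positive definite kernels, a device used for other multi-point energies by Bilyk et al. (2023). Let $\Delta$ be a difference of two laws in $\mathcal P_C$. For $z=(z_3,\dots,z_m)$ in general position, put
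$$e_z(\Delta)=-\iint h(x,x',z)\,\Delta(dx)\Delta(dx'),\qquad M=\sum_{i\ge3}\tilde z_i\tilde z_i^\top .$$
Terms of $h$ that depend on only one of $x,x'$ integrate to zero.

If $m\ge p+3$, then $M$ is invertible. With $v=M^{-1/2}\tilde x$ and $u=v/\sqrt{1+|v|^2}$,
$$\det(M+\tilde x\tilde x^\top+\tilde x'\tilde x'^\top)=\det M\,(1+|v|^2)(1+|v'|^2)\big(1-\langle u,u'\rangle^2\big).$$
Monotone convergence under each of the four product laws gives
$$e_z(\Delta)=\sum_{l\ge1}\frac1l\Big|\int u^{\otimes2l}\,d\Delta\Big|^2. \tag{A.2}$$
If this vanishes, the bounded matrix $uu^\top$ has the same moments under both laws. The coordinates of $x$ are ratios of entries of $M^{1/2}uu^\top M^{1/2}$, so $\Delta=0$.

If $m=p+2$, choose linear coordinates $(a,b)\in\mathbb R\times\mathbb R^p$ for $\tilde x$ in which $M=\operatorname{diag}(0,I_p)$. The set $\{a=0\}$ is the hyperplane through $z_3,\dots,z_m$. With $w=b/a$, the Cauchy–Binet formula shows that the determinant is proportional to
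$$a^2a'^2\big(a^{-2}+a'^{-2}+|w-w'|^2\big).$$
From $-\log s=\int_0^\infty(e^{-ts}-e^{-t})\,dt/t$ we obtain
$$e_z(\Delta)=\int_0^\infty\mathbb E_{\eta\sim\mathcal N(0,2tI)}\Big|\int e^{-t/a^2+\mathrm i\langle\eta,w\rangle}\,d\Delta\Big|^2\frac{dt}t. \tag{A.3}$$
The map $x\mapsto w$ is a diffeomorphism of $\{a\ne0\}$ onto an open set. By Fourier inversion, every test function supported in $\{a\neq0\}$ is a superposition of the exponentials in (A.3), with $t$ fixed. If (A.3) vanishes, $\Delta$ is therefore carried by a hyperplane, and again $\Delta=0$.

**The gap.** Put $\mathcal E_Q(\Delta)=\int e_z(\Delta)\,Q^{\otimes(m-2)}(dz)$. The polynomial $t\mapsto L(P+t\Delta)$ has second derivative $-m(m-1)\mathcal E_{P+t\Delta}(\Delta)$. So $L$ is strictly concave on the convex set $\mathcal P_C$, which proves the first assertion. Since the measures $\Delta_j=P_j-\bar P$ sum to zero, Taylor's formula gives
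$$D_n=\frac{m(m-1)}q\sum_{j=1}^q\int_0^1(1-t)\,\mathcal E_{\bar P+t\Delta_j}(\Delta_j)\,dt. \tag{A.4}$$

The class $\mathcal P_C$ is tight and weakly closed, and $L$ is weakly continuous on it by uniform integrability. By compactness,
$$J(P,P')=L\Big(\frac{P+P'}2\Big)-\frac{L(P)+L(P')}2\ge c_\varepsilon>0$$
for pairs at distance at least $\varepsilon$. Concavity yields $D_n\ge q^{-2}\sum_{j,j'}J(P_j,P_{j'})\ge c_\varepsilon\eta_n(\varepsilon)$.

**The power.** Given $\pi$, the summands of $T_n^\pi-qL(\bar P)$ are independent with bounded variances. The conditional mean of each is a bounded function of the original group labels of its $m$ arguments. This function has mean zero for independent uniform labels. The labels in any two permuted groups are within total variation distance $O(1/n)$ of independent uniform labels. Consequently
$$\mathbb E\big(T_n^\pi-qL(\bar P)\big)^2\le Cq.$$
Also $\mathbb ET_n=qL(\bar P)-qD_n$ and $\operatorname{Var}T_n\le Cq$. Hence $\mathbb E\hat\alpha_n=\mathbb P(T_n^\pi\le T_n)\le C/(qD_n^2)$, and Markov's inequality completes the proof. ∎

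### 4.3 Proof of Theorem 2.2

Put $s=(m-1)/2$. All mixtures of the $f_j$ lie between two fixed nonnegative Schwartz functions that are positive on $\Omega$. Since $e_z\ge0$, the form $\mathcal E_Q$ is monotone in $Q$. By (A.4), the bounds on $D_n$ follow if, for each such Schwartz function $\rho$,
$$c\|g\|_{-s}^2\le\mathcal E_\rho(g)\le C\|g\|_{-s}^2 \tag{A.5}$$
for all bounded $g$ supported in $\Omega$ with $\int g=0$.

**Step 1: the symbol.** Let $x_0=(x+x')/2$ and $d=x-x'$, and define the $p\times(m-2)$ matrix
$$U=(z_3-x_0,\dots,z_m-x_0)\,(I_{m-2}-\mathbf 1\mathbf 1^\top/m)^{1/2}.$$
The scatter matrix of $(x,x',z)$ is $UU^\top+dd^\top/2$, so
$$h=\log\det(UU^\top)+\log\big(1+\tfrac12d^\top(UU^\top)^{-1}d\big).$$
Under $\rho^{\otimes(m-2)}$, the matrix $U$ has a smooth density $r(x_0,U)$. This density and its derivatives decay rapidly in $U$, locally uniformly in $x_0$, and $r(x_0,0)>0$ for $x_0$ near $\Omega$. In particular, the first term of $h$ integrates to a smooth function of $x_0$.

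For the second term we use
$$\log(1+|d|^2/2)=\int_{\mathbb R^p}(1-\cos\langle\xi,d\rangle)\,\kappa(|\xi|)\,d\xi,\qquad \kappa(\omega)=\int_0^\infty\frac{e^{-\omega^2/(2t)-t}}{(2\pi t)^{p/2}}\frac{dt}t.$$
Note that $0<\kappa(\omega)\le C\omega^{-p}e^{-\omega}$. Up to a smooth function, the kernel of $\mathcal E_\rho$ is therefore
$$\int(\cos\langle\xi,d\rangle-1)\,\mathfrak a(x_0,\xi)\,d\xi,\qquad \mathfrak a(x_0,\xi)=\int\det(UU^\top)^{1/2}\kappa(|U^\top\xi|)\,r(x_0,U)\,dU .$$

Write $\xi=|\xi|Re_1$ with $R$ orthogonal. Substitute $U=R\binom{w^\top/|\xi|}{V}$, where $w\in\mathbb R^{m-2}$ and $V$ has $p-1$ rows. The Jacobian contributes $|\xi|^{-(m-2)}$ and the determinant contributes $|\xi|^{-1}$. Thus
$$\mathfrak a(x_0,\xi)=|\xi|^{-(m-1)}\,\mathfrak b(x_0,R,|\xi|^{-1}),$$
$$\mathfrak b(x_0,R,t)=\iint\operatorname{vol}(w,V)\,\kappa(|w|)\;r\Big(x_0,R\tbinom{tw^\top}{V}\Big)\,dw\,dV,$$
where $\operatorname{vol}(w,V)\le|w|\,\|V\|^{p-1}$ is the volume spanned by the rows. Since $m-2\ge p$, the singularity $|w|^{1-p}$ is integrable.

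Differentiation under the integral shows that $\mathfrak b$ is smooth, including at $t=0$. It is positive for $x_0$ near $\Omega$. Locally, $R$ can be chosen smoothly in $\xi/|\xi|$. Hence, for $x_0$ near $\Omega$ and $|\xi|\ge1$,
$$|\partial_{x_0}^\beta\partial_\xi^\gamma\mathfrak a|\le C_{\beta\gamma}|\xi|^{-2s-|\gamma|},\qquad \mathfrak a\ge c|\xi|^{-2s}. \tag{A.6}$$
For small $\xi$, the same bounds on $\kappa$ and on the volume give $|\partial_{x_0}^\beta\mathfrak a|\le C_\beta|\xi|^{-p}$.

Let $\chi$ be a smooth even cutoff, equal to 0 for $|\xi|\le1$ and to 1 for $|\xi|\ge2$. The low frequencies contribute a smooth kernel. So does $\int\chi\mathfrak a\,d\xi$, because $2s>p$. What remains is
$$\int e^{\mathrm i\langle\xi,x-x'\rangle}\chi(\xi)\,\mathfrak a\Big(\frac{x+x'}2,\xi\Big)\,d\xi .$$
As $\Omega$ is convex, we may modify $\mathfrak a$ for $x_0\notin\Omega$ so that (A.6) holds for all $x_0$. We then have a pseudodifferential operator of order $-2s$ with positive elliptic principal symbol. Such an operator maps $H^{-s}$ boundedly into $H^s$ and satisfies Gårding's inequality [see Taylor (2011), Chapter 7]. Smooth kernels contribute $O(\|g\|_{-s-1}^2)$, so
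$$c\|g\|_{-s}^2-C\|g\|_{-s-1}^2\le\mathcal E_\rho(g)\le C\|g\|_{-s}^2. \tag{A.7}$$

**Step 2: removing the error term.** Suppose that (A.5) fails. Then there are admissible $g_\nu$ with $\|g_\nu\|_{-s}=1$ and $\mathcal E_\rho(g_\nu)\to0$. By Rellich's theorem, a subsequence converges in $H^{-s-1}$ to a distribution $g$ supported in $\Omega$, with $g(1)=0$. By (A.7), $g\ne0$.

The functions integrated against $\Delta$ in (A.2) and (A.3) are smooth, those in (A.3) being extended by zero to $\{a=0\}$. By Fatou's lemma, $g$ annihilates them for $\rho^{\otimes(m-2)}$-almost every $z$.

If $m\ge p+3$, then $x$ is a smooth function of $uu^\top$. Polynomials in $uu^\top$ therefore approximate every test function near $\Omega$, together with its derivatives, and $g=0$.

If $m=p+2$, the superposition used after (A.3) converges locally with all derivatives. Hence $g$ is supported on the hyperplane through $z_3,\dots,z_m$. A given point lies on this hyperplane only for a null set of $z$, so again $g=0$. This contradiction proves (A.5).

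**Step 3: the boundary.** Sufficiency follows from Theorem 2.1. For necessity, pass to a subsequence on which $\sqrt qD_n$ is bounded. Let $\tilde h$ be $h$ minus its projection onto the additive functions in $L^2(\bar P^{\otimes m})$, and let $\tilde T_n$ be the corresponding sum. By (A.1), all moments of $\tilde h$ are bounded under all products of the $P_j$.

The function $h$ is not additive on $\Omega^m$, since $e_z$ is strictly positive. The lower bound on the densities therefore bounds the variance of each summand of $\tilde T_n$ away from zero. As $\mathbb E\tilde T_n=-qD_n=O(\sqrt q)$, Lyapunov's theorem gives
$$\liminf\mathbb P(\tilde T_n>R\sqrt q)>0\quad\text{for every }R. \tag{A.8}$$

Let $\mathcal U_n(\cdot)$ denote the U-statistic of the pooled sample, so that $\mathbb E_\pi\tilde T_n^\pi=q\,\mathcal U_n(\tilde h)$. The comparison with independent labels in Section 4.2 gives $\mathbb E\,\mathcal U_n(\tilde h)=O(1/n)$. Since $\int\tilde h(x,\cdot)\,d\bar P^{\otimes(m-1)}=0$, it also shows that the average of $\tilde h$ over the subsets containing a given observation has second moment $O(1/n)$. The Efron–Stein inequality then gives $\operatorname{Var}\mathcal U_n(\tilde h)=O(n^{-2})$. Hence $\mathbb E_\pi\tilde T_n^\pi=O_{\mathbb P}(1)$.

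The spectral gap of random transpositions [see Diaconis and Shahshahani (1981)] gives
$$\operatorname{Var}_\pi\tilde T_n^\pi\le\frac1{2n}\sum_{i<i'}\mathbb E_\pi\big(\tilde T_n^{\pi\circ(i\,i')}-\tilde T_n^\pi\big)^2\le4n\,\mathcal U_n(\tilde h^2),$$
because a transposition affects at most two groups. The variable $\mathcal U_n(\tilde h^2)$ has bounded mean and variance $O(1/n)$. Thus $\mathbb E_\pi(\tilde T_n^\pi)^2\le Cq$ with probability tending to one.

On this event, $\tilde T_n>R\sqrt q$ implies $\hat\alpha_n\ge1-C/R^2$, which exceeds $\alpha$ for large $R$. By (A.8), the power stays away from 1 along the subsequence. ∎

### 4.4 Proof of Theorem 3.1

By affine invariance, take $\mu=0$ and $\Sigma=I$. Put $y_n=p/m$ and $\sigma_n^2=-2\log(1-y_n)-2y_n\asymp y_n^2$. Our estimates are uniform over the assignments of types to individual observations, so they also apply to samples from mixtures. In Steps 1 and 2, orders of random quantities hold in every fixed $L^r$, uniformly in the coordinate indices.

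**Step 1: the inverse scatter matrix.** Let $Z$ have $N=m-O(1)$ independent columns $\tilde z_i$ of arbitrary types. Put $G=(ZZ^\top)^{-1}$ and $\Gamma=m(1-y)G$, with indices $0,\dots,p$. We claim that, uniformly over deterministic unit vectors $\theta,\theta'$,
$$\begin{gathered}\|\Gamma\|=O(1),\qquad \frac{\operatorname{tr}\Gamma}p\to1,\qquad \frac{\operatorname{tr}\Gamma^2}p\to\frac1{1-y},\\ \theta^\top(\Gamma-I)\theta'\to0,\qquad \max_{a,b}|(\Gamma-I)_{ab}|\to0.\end{gathered} \tag{A.9}$$
Results of this kind are standard [see Bai et al. (2007)]. We give the argument because of the constant row and the unequal types.

A linear combination of the coordinates of $z_i$ with coefficient norm $\varepsilon$ has density at most $C/\varepsilon$ [see Rudelson and Vershynin (2015)]. If $\varepsilon$ is the norm of the last $p$ coordinates of $\theta$, the sub-Gaussian tail then gives
$$\mathbb P(|\langle\theta,\tilde z_i\rangle|\le t)\le C\min(t/\varepsilon,e^{-c/\varepsilon^2}),\qquad t\le1/2.$$
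Hence $\mathbb E|\langle\theta,\tilde z_i\rangle|^{-\gamma}\le C_\gamma$ for every $\gamma\in(0,1)$. The inequality of arithmetic and geometric means yields $\mathbb P(|Z^\top\theta|\le t\sqrt N)\le(Ct^\gamma)^N$.

Choose $\gamma$ and $\eta>0$ with $(1+\eta)y<\gamma$. A $t^{1+\eta}$-net of the sphere and the sub-Gaussian tail of $\|Z\|$ give, for $t\le t_0$,
$$\mathbb P\big(s_{\min}(Z)\le t\sqrt N\big)\le(3t^{-1-\eta})^{p+1}(Ct^\gamma)^N+2e^{-cNt^{-2\eta}}\le t^{c'N}.$$
This proves $\|\Gamma\|=O(1)$.

For $y>0$, the trace limits now follow from the Marchenko–Pastur law for independent entries [see Bai and Silverstein (2010), Theorem 3.10]. Its first two negative moments are $(1-y)^{-1}$ and $(1-y)^{-3}$, and one extra row does not affect it. For $y=0$ they follow from $\|ZZ^\top/m-I\|\to0$.

Let $G_i$ be the inverse with column $i$ removed. Then
$$\langle\theta,\theta'\rangle=\sum_i\frac{\theta^\top G_i\tilde z_i\,\tilde z_i^\top\theta'}{1+\tilde z_i^\top G_i\tilde z_i},\qquad \theta^\top(G-G_i)\theta'=O(m^{-2}).$$
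The denominators tend to $1/(1-y)$. The numerators are $O(1/m)$ and have conditional mean $\theta^\top G_i\theta'$. Thus $\mathbb E\,\theta^\top(\Gamma-I)\theta'\to0$. By Burkholder's inequality, $\theta^\top\Gamma\theta'$ differs from its mean by $O(m^{-1/2})$. A union bound with a high moment completes the proof of (A.9).

**Step 2: the gap.** We evaluate (A.2) with $G=M^{-1}$. Put
$$\epsilon_n=\sqrt p\,m^{-k},\qquad g_a=G^{1/2}e_a,\qquad \gamma_a=\sqrt{m(1-y)}\,g_a,$$
where $e_0,\dots,e_p$ is the standard basis. First let $\Delta=F_\nu^{\otimes p}-F_{\nu'}^{\otimes p}$ and $\delta_r=\int x^r\,d(F_\nu-F_{\nu'})$.

Fix $l$ and let $\phi(v)=v^{\otimes2l}(1+|v|^2)^{-l}$. Lindeberg's replacement of one coordinate at a time gives
$$\int u^{\otimes2l}d\Delta=\sum_{a=1}^p\int\mathbb E'\phi(v_a+xg_a)\,(F_\nu-F_{\nu'})(dx),\qquad v_a=g_0+\sum_{b\ne0,a}x_bg_b .$$
Here $\mathbb E'$ integrates independent $x_b$, with law $F_\nu$ for $b<a$ and $F_{\nu'}$ for $b>a$.

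Expand in $x$ to order $2k+1$. The directional derivatives of $\phi$ are bounded independently of the dimension, so the total remainder is $O(pm^{-k-1})=o(\epsilon_n)$. Orders $r\le2k-2$ cancel. Up to the order of tensor factors, the coefficient of $\delta_r$ is a fixed linear combination of terms
$$\Theta=\sum_a|g_a|^{2j'}\,g_a^{\otimes i}\otimes\mathbb E'\Big[v_a^{\otimes d}\langle v_a,g_a\rangle^j(1+|v_a|^2)^{-l-j-j'}\Big],$$
where $i+d=2l$ and $i+j+2j'=r$. In particular, $d+j\equiv r\pmod2$.

By (A.9),
$$\langle v_a,g_a\rangle=O(1/m),\qquad (1+|v_a|^2)^{-1}\to1-y,\qquad m|g_a|^2\to(1-y)^{-1}. \tag{A.10}$$
For a conditionally independent copy $v_a'$, we have $\langle v_a,v_a'\rangle=O((\operatorname{tr}G^2)^{1/2})=O(m^{-1/2})$. For a scalar $\zeta$, the identity $|\mathbb E'v_a^{\otimes d}\zeta|^2=\mathbb E'\langle v_a,v_a'\rangle^d\zeta\zeta'$ and Bessel's inequality give, respectively,
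$$|\mathbb E'v_a^{\otimes d}\zeta|\le O(m^{-d/4})\,(\mathbb E'\zeta^2)^{1/2},\qquad |\mathbb E'v_a\zeta|\le\|G\|^{1/2}(\mathbb E'\zeta^2)^{1/2}. \tag{A.11}$$

For $i\ge1$, sum over $a$ using $|\sum_ag_a\otimes W_a|^2\le\|G\|\sum_a|W_a|^2$. For $i=0$, use the triangle inequality. This yields
$$\Theta=O(\epsilon_nm^{-\vartheta}),\qquad \vartheta=\frac{r-2k}2+\frac j2+\frac d4-\frac12\mathbf 1_{\{i=0\}}.$$
Only five cases have $\vartheta\le0$:

| case | $r$ | $i$ | $(d,j)$ |
|---|---|---|---|
| I | $2k$ | $\ge1$ | $(0,0)$ |
| II | $2k$ | $0$ | $(2,0)$ |
| III | $2k-1$ | $\ge1$ | $(1,0)$ |
| IV | $2k-1$ | $\ge1$ | $(0,1)$ |
| V | $2k-1$ | $0$ | $(2,1)$ |

In each case the bound is $O(\epsilon_n)$, using the second part of (A.11) in case III. The same estimates allow us to insert the two limits of (A.10) at a cost $o(\epsilon_n)$.

Case IV is then negligible, because $\mathbb E'\langle v_a,g_a\rangle=G_{0a}=o(1/m)$. Case V is negligible because
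$$\mathbb E'\big[v_a^{\otimes2}\langle v_a,g_a\rangle\big]=G_{0a}\,\mathbb E'v_a^{\otimes2}+\sum_{b\ne0,a}G_{ab}\big(g_0\otimes g_b+g_b\otimes g_0+\mathbb E'[x_b^3]\,g_b^{\otimes2}\big)=o(m^{-3/2}),$$
the last sum being $O(m^{-2})$.

Cases I–III have $j=0$ and can be read off from
$$\big(\sqrt{1-y}\,v_a+x\gamma_a/\sqrt m\big)^{\otimes2l}(1+x^2/m)^{-l}.$$
Put $c_l=(-1)^{k-l}\binom{k-1}{l-1}m^{-k}$, which is zero for $l>k$. Case II occurs only for $l=1$, and contributes
$$-c_1\Big(\frac pm\gamma_0^{\otimes2}+\frac{p-1}m\sum_{a\ge1}\gamma_a^{\otimes2}\Big)=-yc_1\sum_{a\ge1}\gamma_a^{\otimes2}+o(\epsilon_n).$$
Altogether,
$$\int u^{\otimes2l}d\Delta=c_l\big\{\delta_{2k}(1-y\mathbf 1_{\{l=1\}})\,\mathsf A_l+\delta_{2k-1}\mathsf B_l\big\}+o(\epsilon_n). \tag{A.12}$$
Here $\mathsf A_l=\sum_{a\ge1}\gamma_a^{\otimes2l}$, and $\mathsf B_l$ is the sum of $\sum_{a\ge1}\gamma_0\otimes\gamma_a^{\otimes(2l-1)}$ over the $2l$ positions of $\gamma_0$. By linearity, (A.12) also holds for $\Delta_j=P_j-\bar P$. In that case $\delta_r$ is the deviation of the $r$th moment in group $j$ from its average over the groups.

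Now $\langle\gamma_a,\gamma_b\rangle=\Gamma_{ab}$. By (A.9), $p^{-1}\sum_{a,b\ge1}\Gamma_{ab}^d$ tends to $1/(1-y)$ for $d=2$, and to 1 for $d=1$ and $d\ge3$. Also
$$\sum_{a,b\ge1}\Gamma_{0a}\Gamma_{0b}\Gamma_{ab}^{2l-2}=o(p),\qquad \sum_{a,b\ge1}\Gamma_{0a}\Gamma_{ab}^{2l-1}=O(\sqrt p).$$
The first estimate follows from the second line of (A.9). The second holds because Hadamard powers of $\Gamma$ have bounded norm. Therefore
$$\frac{|\mathsf A_1|^2}p\to\frac1{1-y},\qquad \frac{|\mathsf A_l|^2}p\to1\ \ (l\ge2),\qquad \frac{|\mathsf B_l|^2}p\to2l,\qquad \frac{\langle\mathsf A_l,\mathsf B_l\rangle}p\to0 .$$

The terms $l>2k$ of (A.2) sum to $O(m^{-2k})=o(\epsilon_n^2)$, since $\sum_{l>2k}\langle u,u'\rangle^{2l}\le\langle v,v'\rangle^{4k}(1+|v|^2)$. Vandermonde's identity gives
$$\sum_{l=1}^k\frac1l\binom{k-1}{l-1}^2=\frac1{2k}\binom{2k}k,\qquad \sum_{l=1}^k\binom{k-1}{l-1}^2=\binom{2k-2}{k-1}.$$
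Inserting these results into (A.2) and (A.4), we obtain
$$D_n\sim\frac{p\,m^{2-2k}}2\left\{\Big(\frac1{2k}\binom{2k}k-y\Big)V_{2k}+2\binom{2k-2}{k-1}V_{2k-1}\right\}.$$
Since $y_n/\sigma_n\to c(y)$, it follows that
$$\sqrt q\,D_n/\sigma_n\to\tau\sqrt\lambda. \tag{A.13}$$

**Step 3: the variance.** We use Girko's method of perpendiculars [see Bao et al. (2015)]. Let $r_1,\dots,r_p\in\mathbb R^m$ be the rows of the data matrix of $m$ observations of arbitrary types. Let $Q_a$ be the projection onto the orthogonal complement of $\mathbf 1,r_1,\dots,r_{a-1}$, which has rank $d_a=m-a$. Then
$$h=\sum_{a=1}^p\big(\log d_a+\log(1+\xi_a)\big),\qquad \xi_a=r_a^\top Q_ar_a/d_a-1 .$$
In every $L^r$ we have $\xi_a=O(m^{-1/2})$, and $(1+\xi_a)^{-1}=O(1)$ by the bound on $s_{\min}$. Replacing $\log(1+\xi_a)$ by $\xi_a-\xi_a^2/2$ thus costs $O(pm^{-3/2})=o(y_n)$ in $L^2$.

Put $b_{ai}=(Q_a)_{ii}-d_a/m$. We have $(Q_a)_{ii}=1/(1+\zeta)$, where $\zeta$ is the quadratic form $\tilde z_i^\top G_i\tilde z_i$ of Step 1, computed from the first $a$ coordinates. Uniformly in $a\le p$, that step gives $\mathbb E\zeta^2=O(a^2/m^2)$ and $\zeta-a/(m-a)\to0$ in probability. Using the first fact if $y=0$ and the second if $y>0$, we get
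$$\max_{a,i}\mathbb Eb_{ai}^2=o(y_n). \tag{A.14}$$

Let $\kappa_i$ be the fourth cumulant of the type of observation $i$, and let $\bar\kappa$ be the average of the $\kappa_i$. Given the earlier rows, $\xi_a^2$ has mean
$$\frac2{d_a}+\frac1{d_a^2}\sum_i\kappa_i(Q_a)_{ii}^2=\frac2{d_a}+\frac{\bar\kappa}m+o_{L^2}(1/m).$$
The deviations from these means are martingale differences, whose sum has $L^2$-norm $O(\sqrt p/m)=o(y_n)$. Under $P_j^{\otimes m}$ or $\bar P^{\otimes m}$ we have $\operatorname{Var}\bar\kappa=O(1/m)$. Under these laws, $\sum_a\xi_a^2$ is therefore a constant plus $o_{L^2}(y_n)$.

For the linear terms,
$$\sum_a\Big(\xi_a+1-\frac{|r_a|^2}m\Big)=W+\sum_{a,i}\frac{b_{ai}}{d_a}(r_{ai}^2-1),\qquad W=\sum_a\sum_{i\ne i'}\frac{(Q_a)_{ii'}}{d_a}\,r_{ai}r_{ai'}.$$
By (A.14), the sum involving $b_{ai}$ is $o_{L^2}(y_n)$, and
$$\mathbb EW^2=\sum_a\frac2{d_a^2}\Big(d_a-\frac{d_a^2}m-\sum_i\mathbb Eb_{ai}^2\Big)\sim\sigma_n^2 .$$
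Since $\sum_{i\ne i'}(Q_a)_{ii'}^2\le a$, Burkholder's inequality gives $\mathbb EW^4=O(y_n^4)$. Finally, $W$ has conditional mean zero given the types and any one observation. Indeed, each of its terms contains a centered factor that is independent of this observation and of the other factors.

**Step 4: conclusion.** Put
$$f_n=\frac1{\sigma_n}\Big(h-\frac1m\sum_i|x_i|^2+p-L(\bar P)\Big).$$
By Step 3, $f_n-\mathbb Ef_n=W/\sigma_n+o_{L^2}(1)$ under $\bar P^{\otimes m}$ and under each $P_j^{\otimes m}$. The conditions of Theorem A.1 follow, and so $\hat\alpha_n=\Phi(S_n)+o_{\mathbb P}(1)$. Lindeberg's theorem for the original groups gives
$$S_n+\sqrt q\,D_n/\sigma_n\xrightarrow{\mathcal D}\mathcal N(0,1).$$
Together with (A.13), this proves the theorem. ∎
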